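\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hinf}{\mathcal{H}_\infty}
\newcommand{\lone}{\mathcal{L}_1}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Kh}{\widehat{\tf K}}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\wh}{\widehat w}
\newcommand{\els}{\eps_{\mathrm{ls}}}
\newcommand{\erk}{\eps_{\mathrm{rk}}}
\DeclareMathOperator{\Tr}{Tr}
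\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Fast Rates for Safely Learning the Constrained Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the performance lost when a linear quadratic regulator with worst-case state and input constraints is designed from data. Existing guarantees are at best linear in the model error. We give a convex synthesis of a robustly safe nonlinear controller whose excess cost over the optimal safe linear controller is at most quadratic in the model error, provided the disturbance is rarely extreme. With a rank-based estimator, this gives relative suboptimality $\widetilde O((n+d)/T)$ after $T$ safe samples from a system with $n$ states and $d$ inputs, for every bounded zero-mean disturbance with i.i.d.\ entries. Lower bounds show that no rate faster than $T^{-1/2}$ is possible if the controller must be linear, or if the coordinates of the disturbance may have arbitrary different laws.
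\end{abstract}

\section{Introduction}

A controller computed from data has to be safe for every model that the data cannot rule out. This is usually arranged by tightening the constraints in proportion to the model error. Tightening an active constraint has a first-order price, so it is natural to ask whether safety must slow down learning.

We consider this question for the constrained Linear Quadratic Regulator (LQR) as posed by Dean, Tu, Matni, and Recht~\cite{dean}. The constraints must hold for all bounded disturbances, and the baseline $J_\star$ is the cost of the best safe linear controller for the true system. Their main theorem, for model error $\eps$, and its consequence for $T$ steps of safe exploration, have the form
\begin{equation}\label{eq:old}
\frac{J-J_\star}{J_\star}\le (1+M_\zeta)\,O(\eps)+M_\zeta,\qquad
\frac{J-J_\star}{J_\star}\le (1+M_T)\,\widetilde O\Big(\sqrt{\tfrac{n+d}{T}}\Big)+M_T .
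\end{equation}
The robustness cost gaps $M_\zeta,M_T\ge0$ measure the price of tightening, and no rate is given for them.

Our first contribution is to square the leading terms in \eqref{eq:old} and to remove the gaps. With the same baseline and the same worst-case notion of safety, we obtain
\[
\frac{J-J_\star}{J_\star}\le O(\eps^2),\qquad \frac{J-J_\star}{J_\star}\le \widetilde O\Big(\frac{n+d}{T}\Big).
\]
The method is to \emph{relax} the constraints by $O(\eps)$ and to restore safety by passing the outermost layer of each disturbance to a backup controller. The first bound (Theorem~\ref{thm:main}) requires the probability of this layer to lie below an explicit threshold, which does not depend on $\eps$. The second (Corollary~\ref{cor:end}) needs no such condition when the entries of the disturbance are i.i.d. The reason is that a law with much mass in a thin layer allows the dynamics to be estimated to a precision finer than the layer.

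Our second contribution is a set of lower bounds (Theorem~\ref{thm:lower}). No learner that returns a linear controller can improve on $T^{-1/2}$, so the fast rate cannot come from a better analysis of the synthesis in \cite{dean}. For a certain disturbance with differently distributed coordinates, no controller of any kind can improve on $T^{-1/2}$. We match this rate over the whole class of disturbances used for learning in \cite{dean}.

Without constraints, the first-order bound of Dean et al.~\cite{dean17} was improved to second order by Mania et al.~\cite{mania}, and lower bounds appear in \cite{sf,wsj}. The improvement rests on the gradient of the cost vanishing at the optimum, which fails when a constraint binds.

With constraints, we know of no earlier bound that is better than first order. Furieri et al.~\cite{furieri} prove a linear bound for finite-horizon output feedback. Li et al.~\cite{li21} tighten constraints under strict feasibility and obtain regret $\widetilde O(T^{2/3})$. Regret $\widetilde O(\sqrt T)$ is known for scalar systems~\cite{sj} and for chance constraints~\cite{hja}; this corresponds to an average excess cost of order $T^{-1/2}$. For disturbances such as the uniform law, set membership estimation has error $\widetilde O(1/T)$, and Li et al.~\cite{li24} observe that this can be inserted in \eqref{eq:old}. For the uniform law our theorem turns the same estimate into suboptimality $\widetilde O(1/T^2)$.

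The closest construction is that of Yu and Ho~\cite{yuho} (see also \cite{ho}), and the form of our controller is theirs. They blend linear system responses through a saturation. For known dynamics and a known disturbance law, they show that optimizing over blends does at least as well as any linear controller. Pulling an optimistic design back toward a safe one is also an established idea; see \cite{hja} and its references. The rank estimator is due to Jaeckel~\cite{jaeckel}. What is new here is that blending removes the first-order cost of model uncertainty, together with the argument that makes the resulting rate uniform over disturbance laws.

Throughout, the system is
\begin{equation}\label{eq:dyn}
x_{k+1}=A_\star x_k+B_\star u_k+w_k=\Theta_\star y_k+w_k,\qquad y_k=(x_k,u_k)\in\R^{n+d},
\end{equation}
with fixed $x_0$ and unknown $\Theta_\star=[A_\star\ B_\star]$. We do not assume that $A_\star$ is stable. The $w_k$ are independent, with $\E w_k=0$, $\E w_kw_k^\top=\sigma^2I$ and, after rescaling, $\|w_k\|_\infty\le1$. Thus $0<\sigma\le1$. For an estimate $\Th=[\widehat A\ \widehat B]$ we write $\Delta=\Theta_\star-\Th$, and we suppose that bounds $\|\Delta\|_2\le\eps_2$ and $\|\Delta\|_\infty\le\eps_\infty$ on the induced norms are given.

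\subsection{System Level Synthesis}
Put $w_{-1}=x_0$. Under a linear time-invariant controller, $y_k=\sum_{t=1}^{k+1}\Phi(t)w_{k-t}$, where $\Phi(t)$ stacks a state block $\Phi_x(t)$ and an input block $\Phi_u(t)$. By \cite{sls}, the responses achievable for a model $\Theta=[A\ B]$ are those with
\begin{equation}\label{eq:sls}
\Phi_x(1)=I,\quad \Phi_x(t+1)=\Theta\Phi(t),\qquad\text{that is,}\qquad [\,zI-A\ \ {-B}\,]\,\tf\Phi=I,
\end{equation}
where $\tf\Phi=\sum_{t\ge1}\Phi(t)z^{-t}$. Let $\cS(\Theta)$ be the set of absolutely summable solutions. It contains the stable rational responses considered in \cite{dean}.

\subsection{Notation}
Boldface letters denote signals and causal, absolutely summable transfer functions. The $\hinf$ and $\lone$ norms are the induced $\ell_2$ and $\ell_\infty$ norms, so $\|\tf M\|_{\lone}=\max_i\sum_{t,j}|M(t)_{ij}|$. The cost matrices $Q,R$ are positive definite. We scale $W=\mathrm{diag}(Q,R)$ so that $I\preceq W\preceq\chi^2I$, and we set
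\[
\langle\tf M,\tf M'\rangle_W=\sum_t\Tr\big(M(t)^\top WM'(t)\big),\qquad \|\tf M\|_W^2=\langle\tf M,\tf M\rangle_W .
\]
Every solution of \eqref{eq:sls} has $\|\tf\Phi\|_W\ge\sqrt n$. Finally, $c_0=\max(1,\|x_0\|_\infty)$.

\subsection{Optimal Control Problem}
The cost of a causal controller $\tf K$ on the true system is given by
\[
J(\tf K)^2=\limsup_{N\to\infty}\frac1{N\sigma^2}\sum_{k=0}^{N-1}\E[y_k^\top Wy_k].
\]
The state and input polyhedra contain the origin in their interiors, and the former contains $x_0$. We write them together as $Fy\le\mathbf 1$, where $F=\mathrm{diag}(F_x,F_u)$ has nonzero rows $F_j^\top$. A controller is \emph{safe} if $Fy_k\le\mathbf 1$ for all $k$ and for \emph{every} sequence with $\|w_k\|_\infty\le1$. Define
\[
g(\tf\Phi)=\sup_{j,k}\Big\{F_j^\top\Phi(k+1)x_0+\sum_{t=1}^k\|F_j^\top\Phi(t)\|_1\Big\},
\]
with $k\ge1$ for state rows and $k\ge0$ for input rows. As in \cite{dean}, a linear controller with response $\tf\Phi$ has cost $\|\tf\Phi\|_W$, and it is safe exactly when $g(\tf\Phi)\le1$. The baseline is therefore
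\[
J_\star=\inf\{\|\tf\Phi\|_W:\ \tf\Phi\in\cS(\Theta_\star),\ g(\tf\Phi)\le1\}.
\]
The function $g$ is subadditive and positively homogeneous. Letting $k\to\infty$ for the lower bound, we have $\|F\tf\Phi\|_{\lone}\le g(\tf\Phi)\le c_0\|F\tf\Phi\|_{\lone}$. Hence
\begin{equation}\label{eq:gmult}
g(\tf\Phi\tf M)\le c_0\,g(\tf\Phi)\,\|\tf M\|_{\lone}.
\end{equation}

The following assumption is in force throughout.

\begin{assumption}\label{as}
Numbers $H,\Lambda\ge1$ and $\mu\in(0,1]$ are known such that
$\cB=\{\tf\Phi:\|\tf\Phi\|_{\hinf}\le H,\ \|\tf\Phi\|_{\lone}\le\Lambda\}$
contains an optimal response, and also some $\tf\Phi^\mu\in\cS(\Theta_\star)$ with $g(\tf\Phi^\mu)\le1-\mu$.
\end{assumption}

When the constraint set is bounded, the norm bounds are automatic: take $\Lambda$ to be its $\ell_\infty$ radius and $H=\sqrt{n+d}\,\Lambda$. A margin $\mu$ is supplied by the safe exploration assumed in \cite{dean}, as we explain in Section~\ref{sec:learn}.

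\section{Constraint-Satisfying Control}
We first describe the controller and its closed loop under model error. We then choose its parameters and prove safety, and lastly we reduce the synthesis to finite dimensions.

\subsection{A System Level Approach}
Take $\tf\Psi,\tf\Psi_b\in\cS(\Th)$ and let $\tf D=\tf\Psi_b-\tf\Psi$. For $\alpha\in[0,1]$ and $\kappa\ge0$, let $\phi$ act coordinatewise by
\[
\phi(v)=\sgn(v)\,\big(|v|-(1-\alpha)(1+\kappa)\big)_+ .
\]
The controller $\Kh$ is a two-zone blend in the sense of \cite{yuho}. It starts from $\wh_{-1}=x_0$ and $s_{-1}=\alpha x_0$, and for $k\ge0$ it computes
\begin{align*}
u_k&=\sum_{t=1}^{k+1}\big[\Psi_u(t)\wh_{k-t}+D_u(t)s_{k-t}\big],\\
\wh_k&=x_{k+1}-\sum_{t=2}^{k+2}\big[\Psi_x(t)\wh_{k+1-t}+D_x(t)s_{k+1-t}\big],\qquad s_k=\phi(\wh_k).
\end{align*}

\begin{proposition}
On the true system, with the convention $y_{-1}=0$,
\begin{equation}\label{eq:loop}
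\tf y=\tf\Psi\widehat{\tf w}+\tf D\tf s=\tf\Psi(\widehat{\tf w}-\tf s)+\tf\Psi_b\tf s,\qquad \widehat{\tf w}=\tf w+\Delta\tf y .
\end{equation}
\end{proposition}
Thus $\tf\Psi$ handles the clipped disturbance estimate, and the backup $\tf\Psi_b$ handles the excess.
\begin{proof}
The first identity restates the definitions, since $\Psi_x(1)=I$ and $D_x(1)=0$. By \eqref{eq:sls}, the sum subtracted in the definition of $\wh_k$ equals $\Th y_k$. This gives the second.
\end{proof}

\subsection{Robust Control}
Set $\zeta_2=\eps_2H$ and $\zeta_\infty=\eps_\infty\Lambda$, and suppose that
\begin{equation}\label{eq:small}
\zeta_2\le\frac1{8\chi},\qquad \zeta_\infty\le\frac{\mu}{20c_0}.
\end{equation}
We choose
\[
\kappa=5c_0\zeta_\infty\le\mu/4,\qquad \alpha=4\kappa/\mu\le1,
\]
and define $\cC(\beta)=\{\tf\Phi\in\cS(\Th)\cap2\cB: g(\tf\Phi)\le\beta\}$. For a tolerance $\tau\in[0,1]$, the synthesis problem is to find
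\begin{equation}\label{eq:syn}
\tf\Psi_b\in\cC(1-\mu/2),\qquad \tf\Psi\in\cC(1+\kappa)\ \text{ with }\ \|\tf\Psi\|_W^2\le(1+\tau^2)\min_{\tf\Phi\in\cC(1+\kappa)}\|\tf\Phi\|_W^2 .
\end{equation}
These sets are convex. They are closed in $\|\cdot\|_W$, because $g$ and the two induced norms are lower semicontinuous under coefficientwise convergence. So the minimum is attained whenever the set is nonempty, and we call the minimizer $\tf\Psi_o$. The synthesis uses no information about the law of the disturbance.

\begin{theorem}\label{thm:safe}
Under \eqref{eq:small}, problem \eqref{eq:syn} is feasible. For any solution, the true closed loop has finite $\ell_2$ and $\ell_\infty$ gains, and $\Kh$ is safe. For every disturbance sequence with $\|w_k\|_\infty\le 1$, and all $k\ge0$,
\begin{equation}\label{eq:inv}
\|\Delta y_k\|_\infty\le\kappa .
\end{equation}
\end{theorem}
\begin{proof}
Since $[zI-\widehat A\ \ {-\widehat B}]\tf\Phi^\mu=I+\Delta\tf\Phi^\mu$, the response $\tf\Phi'=\tf\Phi^\mu(I+\Delta\tf\Phi^\mu)^{-1}$ lies in $\cS(\Th)$. The Neumann series gives $\|(I+\Delta\tf\Phi^\mu)^{-1}-I\|_{\lone}\le\mu/(19c_0)$ and $\|(I+\Delta\tf\Phi^\mu)^{-1}\|_{\hinf}\le8/7$. With \eqref{eq:gmult},
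\begin{equation}\label{eq:slater}
\tf\Phi'\in\tfrac87\cB,\qquad g(\tf\Phi')\le1-\tfrac{18}{19}\mu .
\end{equation}
This proves feasibility.

Each entry of $\tf s$ and of $\widehat{\tf w}-\tf s$ is no larger in magnitude than that of $\widehat{\tf w}$. So the strictly causal map $\widehat{\tf w}\mapsto\Delta\tf y$ has $\ell_2$ gain at most $4\zeta_2<1$ and $\ell_\infty$ gain at most $4\zeta_\infty<1$. The small gain theorem gives stability.

For \eqref{eq:inv}, suppose it holds at all times $0\le l<k$. At those times $\|\wh_l\|_\infty\le1+\kappa$, so
\[
\|\wh_l-s_l\|_\infty\le(1-\alpha)(1+\kappa),\qquad \|s_l\|_\infty\le\alpha(1+\kappa).
\]
The initial state is split in the same proportions. By \eqref{eq:loop}, $\|y_k\|_\infty\le2\Lambda c_0(1+\kappa)$, so $\|\Delta y_k\|_\infty\le\frac52c_0\zeta_\infty\le\kappa$. This closes the induction. The same bounds, together with $\|F\tf\Phi\|_{\lone}\le g(\tf\Phi)$, give for every pair $(j,k)$ in the definition of $g$
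\[
F_j^\top y_k\le(1+\kappa)\big[(1-\alpha)g(\tf\Psi)+\alpha g(\tf\Psi_b)\big]\le(1+\kappa)(1+\kappa-\alpha\mu/2)=1-\kappa^2 .\qedhere
\]
\end{proof}

The same proof covers the linear mixture $s_k=\alpha\wh_k$. That choice is strongly correlated with the disturbance, and so it changes the cost at first order. The thresholded $s_k$ gives the same protection with much less correlation.

\subsection{Finite Dimensional Reduction}
For finite impulse response (FIR) variables, the constraints on $g$ and on the $\lone$ norm are polyhedral, and the $\hinf$ constraint is a linear matrix inequality; see \cite{dean}. Problem \eqref{eq:syn} then becomes a pair of semidefinite programs. A length polynomial in $1/\tau$ is enough, with no decay assumption on the optimal response.

\begin{proposition}\label{prop:fir}
Assume \eqref{eq:small} and $\tau>0$. Suppose $(\widehat A,\widehat B)$ is controllable, and let $\tf\Phi^0\in\cS(\Th)$ be a deadbeat response of length at most $n$. Put $C=2\Lambda\|\tf\Phi^0\|_{\lone}\max(\chi\sqrt{n+d},\,c_0\|F\|_\infty)$. If $L\ge18\chi HC/(\mu\tau^2)$, then \eqref{eq:syn} has an FIR solution of length at most $L+n$.
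\end{proposition}
The proof is in Appendix~\ref{app:sub}. Controllability is used nowhere else.

\section{Suboptimality Guarantees}
We now bound the cost of $\Kh$. The bound involves the mass that the disturbance places near the boundary of its range, and a threshold for that mass:
\[
p(h)=\sup_{k\ge0,\,i}\Pr(|w_{k,i}|>1-h),\qquad p_0=\frac{\mu\sigma^2}{100\,c_0(n+d)} .
\]
The gap $M_\zeta$ in \eqref{eq:old} arises from comparing with a tightened problem. We compare with a relaxed one:
\[
J_\star(\beta)=\min\{\|\tf\Phi\|_W:\ \tf\Phi\in\cS(\Theta_\star)\cap\cB,\ g(\tf\Phi)\le1+\beta\}\ \le\ J_\star\qquad(\beta\ge0).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:small}, let $\Kh$ be the safe controller obtained from \eqref{eq:syn}, and put
\[
\omega=6\chi\zeta_2+11\chi H\alpha\sqrt{p(2\alpha)}/\sigma+3\tau .
\]
Then $J(\Kh)\le(1+\omega)J_\star(\kappa/2)$. If $p(2\alpha)\le p_0$, then
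\[
J(\Kh)\le\sqrt{1+\omega^2}\;J_\star(\kappa/2),\qquad\text{and so}\qquad \frac{J(\Kh)-J_\star}{J_\star}\le\frac{\omega^2}2 .
\]
\end{theorem}

Here $\omega=O(\eps_2+\eps_\infty+\tau)$. The theorem allows dependent coordinates and laws that change over time, and it assumes nothing about which constraints are active. If the $w_k$ share a law with no mass on the boundary of the cube, for example any law with a density, then $p(h)\to0$ as $h\to0$. The quadratic bound then holds for all small errors.

\begin{proof}
Write $J=J(\Kh)$, $\bar J=J_\star(\kappa/2)$ and $p=p(2\alpha)$. Let $\tf\Phi$ attain $\bar J$. Define
\[
\tf X=\tf\Phi-\tf\Psi\Delta\tf\Phi,\qquad \tf\Gamma_k=\sigma^{-2}\sum_{t=0}^k\E[s_kw_{k-t}^\top]\,z^{-t}\quad(k\ge0).
\]
The response $\tf X$ transfers the comparator to the estimated model, and $\tf\Gamma_k$ is the part of $s_k$ that is linear in the disturbance. The key point is that the relaxation leaves room to cancel this linear part.

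\begin{lemma}\label{lem:feas}
We have $\tf X\in\cC(1+\kappa)$, and $\E\|s_k\|_2^2\le4\alpha^2np$ for $k\ge0$. If $p\le p_0$, then also $\tf X-\tf D\tf\Gamma_k\in\cC(1+\kappa)$ for every $k\ge0$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:sub}. For random signals let
\[
\langle\tf v,\tf v'\rangle_N=\frac1{N\sigma^2}\sum_{k=0}^{N-1}\E[v_k^\top Wv_k'],
\]
with seminorm $|\cdot|_N$. All signals below are uniformly bounded by Theorem~\ref{thm:safe}. For strictly proper $\tf M,\tf M'$, as $N\to\infty$,
\begin{equation}\label{eq:avg}
\langle\tf M\tf w,\tf M'\tf w\rangle_N=\langle\tf M,\tf M'\rangle_W+o(1),\qquad
\langle\tf M\tf w,\tf D\tf s\rangle_N=\frac1N\sum_{k=0}^{N-1}\langle\tf M,\tf D\tf\Gamma_k\rangle_W+o(1).
\end{equation}
To see the second identity, expand both convolutions. The pair $M(t'),D(t)$ is multiplied by $\sigma^{-2}\E[s_{k-t}w_{k-t'}^\top]$. For $k\ge\max(t,t')$, this equals $\Gamma_{k-t}(t'-t)$ if $t'\ge t$, and it vanishes otherwise by independence. For fixed $t,t'$, the initial terms and the shift in $k$ change the average by $O(1/N)$. Dominated convergence in $(t,t')$ gives the identity. The first identity follows in the same way.

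\emph{The first-order bound.} Put $\gamma=2\chi\zeta_2\le1/4$. Left multiplication by $\tf\Psi\Delta$ has gain at most $\gamma$ in $\|\cdot\|_W$, and also in $|\cdot|_N$ on signals that start at time zero. By Lemma~\ref{lem:feas},
\[
\|\tf\Psi_o\|_W\le\|\tf X\|_W\le(1+\gamma)\bar J\le\tfrac54\bar J .
\]
Optimality of $\tf\Psi_o$ gives
\begin{equation}\label{eq:vi}
\langle\tf\Psi_o,\tf Y-\tf\Psi_o\rangle_W\ge0\qquad\text{for all }\tf Y\in\cC(1+\kappa).
\end{equation}
In particular, both terms on the left of
\begin{equation}\label{eq:tol}
2\langle\tf\Psi_o,\tf\Psi-\tf\Psi_o\rangle_W+\|\tf\Psi-\tf\Psi_o\|_W^2=\|\tf\Psi\|_W^2-\|\tf\Psi_o\|_W^2\le(\tfrac54\tau\bar J)^2
\end{equation}
are nonnegative. Since $\|\tf D\|_{\hinf}\le4H$ and $\bar J\ge\sqrt n$, the lemma also gives $\limsup|\tf D\tf s|_N\le8\chi H\alpha\sqrt p\,\bar J/\sigma$. By \eqref{eq:loop},
\[
\tf y-\tf\Psi_o\tf w=\tf\Psi\Delta\tf y+\tf D\tf s+(\tf\Psi-\tf\Psi_o)\tf w .
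\]
With $b=8\chi H\alpha\sqrt p/\sigma+\frac54\tau$, we conclude that
\begin{equation}\label{eq:first}
\limsup_N|\tf y-\tf\Psi_o\tf w|_N\le\gamma J+b\bar J,\qquad\text{hence}\qquad J\le\frac{1+\gamma+b}{1-\gamma}\,\bar J .
\end{equation}
The last factor is at most $1+\frac83\gamma+\frac43b\le1+\omega$.

\emph{The second-order bound.} Suppose $p\le p_0$. Let $\tf v=\tf y-\tf\Phi\tf w$ and $\tf e=\tf v-\tf\Psi\Delta\tf v$. By \eqref{eq:loop}, $\tf e=(\tf\Psi-\tf X)\tf w+\tf D\tf s$. Then \eqref{eq:avg} gives
\[
\limsup_N\langle\tf\Psi_o\tf w,\tf e\rangle_N\le\langle\tf\Psi_o,\tf\Psi-\tf\Psi_o\rangle_W+\sup_k\big\langle\tf\Psi_o,\tf\Psi_o-(\tf X-\tf D\tf\Gamma_k)\big\rangle_W .
\]
The supremum is nonpositive by Lemma~\ref{lem:feas} and \eqref{eq:vi}. By \eqref{eq:tol}, the right side is thus at most $\frac12(\frac54\tau\bar J)^2$. Next,
\begin{align*}
|\tf y|_N^2-|\tf\Phi\tf w|_N^2&=2\langle\tf y,\tf v\rangle_N-|\tf v|_N^2\\
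&=2\langle\tf\Psi_o\tf w,\tf e\rangle_N+2\langle\tf\Psi_o\tf w,\tf\Psi\Delta\tf v\rangle_N+2\langle\tf y-\tf\Psi_o\tf w,\tf v\rangle_N-|\tf v|_N^2\\
&\le2\langle\tf\Psi_o\tf w,\tf e\rangle_N+\big(\gamma|\tf\Psi_o\tf w|_N+|\tf y-\tf\Psi_o\tf w|_N\big)^2 ,
\end{align*}
by Cauchy--Schwarz and maximization over $|\tf v|_N$. By \eqref{eq:first}, the upper limit of the last bracket is at most
$\big(\frac54\gamma+\frac53\gamma+\frac13b+b\big)\bar J\le(3\gamma+\frac43b)\bar J$. Therefore
\[
J^2-\bar J^2\le\big[(\tfrac54\tau)^2+(3\gamma+\tfrac43b)^2\big]\bar J^2\le\omega^2\bar J^2 .\qedhere
\]
\end{proof}

Suppose now that only a spectral bound $\|\Delta\|_2\le\eps$ is available. We take $\eps_2=\eps$ and $\eps_\infty=\sqrt{n+d}\,\eps$. Then
\begin{equation}\label{eq:a}
2\alpha=a\eps,\qquad a:=40c_0\Lambda\sqrt{n+d}/\mu ,
\end{equation}
and \eqref{eq:small} becomes $\eps\le\eps_0:=\min\{1/(8\chi H),\,2/a\}$.

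\begin{coro}\label{cor:eps}
Let $\eps\le\eps_0$ and $\bar\eps=\max(\eps,\tau)$. Then $(J(\Kh)-J_\star)/J_\star\le6\chi Ha\bar\eps/\sigma$. If $p(a\eps)\le p_0$, then
\[
\frac{J(\Kh)-J_\star}{J_\star}\le\frac{500\,c_0\chi^2H^2\Lambda^2}{\mu}\,\bar\eps^{\,2}.
\]
\end{coro}
\begin{proof}
In general $\omega\le(9+\frac{11}2a/\sigma)\chi H\bar\eps$, and $a\ge40$. If $p(a\eps)\le p_0$, the middle term of $\omega$ is at most $22\chi H\Lambda\sqrt{c_0/\mu}\,\eps$. Hence $\omega\le31\chi H\Lambda\sqrt{c_0/\mu}\,\bar\eps$.
\end{proof}

When the constraints bind, the suboptimality is eventually negative. Suppose the unconstrained LQR response $\tf\Phi^{\rm lqr}$ has cost $J_{\rm lqr}<J_\star$, and the optimal safe response meets the two norm bounds of $\cB$ strictly. Mixing the two responses with weight $\kappa/(2g(\tf\Phi^{\rm lqr}))$ shows that, for small $\kappa$,
\[
J_\star(\kappa/2)\le J_\star-\frac{\kappa\,(J_\star-J_{\rm lqr})}{2g(\tf\Phi^{\rm lqr})}.
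\]
This gain is linear in $\eps$. So if $\tau\le\eps$ and $p(h)\le p_0$ for some $h>0$, Theorem~\ref{thm:main} gives $J(\Kh)<J_\star$ for all small $\eps>0$.

\section{Learning with Control}\label{sec:learn}
We now obtain the estimate from one safe trajectory. As in \cite{dean}, we assume in this section that each $w_k$ has independent coordinates, and we explore with
\[
\tf u=\tf K_0\tf x+\boldsymbol\eta .
\]
The entries of $\boldsymbol\eta$ are independent and uniform on $\{\pm\sigma_\eta\}$. The linear controller $\tf K_0$ is the one designed in \cite{dean} from a coarse initial model, and we likewise assume that this design is feasible. It makes exploration safe and provides a known bound $\|y_k\|_2\le r$. The learned controller is evaluated on a fresh trajectory from $x_0$.

That design also certifies a margin. It is safe with the disturbance bound raised to $1+\beta$, where $\beta>0$ bounds $\sigma_\eta\|B_\star\|_\infty$, and with each input row tightened by $\sigma_\eta\|F_j\|_1$. Since $\Phi_x(1)=I$, the true response of $\tf K_0$ has $g\le1-\min(\beta,\sigma_\eta)\min_j\|F_j\|_1$.

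We use the pairs $(y_k,x_{k+1})$ for $1\le k\le T$, with $T$ even, and we take $\sigma$ as known. Let $K_0(0)$ be the direct feedthrough of $\tf K_0$. Fix $\delta\in(0,1)$ and set
\[
\lambda=\frac{\min(\sigma,\sigma_\eta)^2}{(1+\|K_0(0)\|_2)^2},\qquad \ell=\log\frac{16n}\delta,\qquad
\els^2=\frac{32}{\lambda T}\Big[(n+d)\log\frac{125r^2}\lambda+2\log\frac2\delta\Big].
\]
Let $\Th_{\rm ls}$ be the least-squares estimate. The rank estimate $\Th_{\rm rk}$ of \cite{jaeckel} has rows given by the linear programs
\[
\widehat\theta_i\in\argmin_\theta\sum_{k,l=1}^T\big|x_{k+1,i}-x_{l+1,i}-\theta^\top(y_k-y_l)\big| .
\]
We attach to it a radius computed from the data. Let $\widehat h_i$ be the length of the shortest closed interval containing at least $p_0T/3$ of the residuals $x_{k+1,i}-\widehat\theta_i^\top y_k$. With $a$ as in \eqref{eq:a}, put
\[
\vartheta=\min\Big\{\frac1{4r},\frac1{6a\sqrt n}\Big\},\qquad m=\Big\lceil\frac{32r}{\lambda\vartheta}\Big\rceil,\qquad q=\frac{p_0}{6m},\qquad \erk=2\vartheta\sqrt n\,\max_i\widehat h_i .
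\]
When the $w_k$ are identically distributed, $h_i(\beta)$ denotes the length of the shortest closed interval that contains $w_{k,i}$ with probability at least $\beta$.

\begin{theorem}\label{thm:est}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] If $T\ge(32r^2/\lambda)^2\ell$, then $\|\Th_{\rm ls}-\Theta_\star\|_2\le\els$.
\item[(ii)] If the $w_k$ are identically distributed and $T\ge(96r^2/(q^2\lambda))^2\ell$, then
\[
\|\Th_{\rm rk}-\Theta_\star\|_2\le\erk\le\frac1{2a}\max_ih_i(p_0/2).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:learn}. Part (i) is standard. Part (ii) says that the certified error is a small fraction of any scale on which every coordinate of the disturbance concentrates. The number of samples it needs does not depend on that scale. This leads to the end-to-end guarantee.

\begin{coro}\label{cor:end}
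Let $T\ge(32r^2/\lambda)^2\ell$ be large enough that $\els\le\eps_0$, and let $\tau\le\els$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] The controller synthesized from $(\Th_{\rm ls},\els)$ is safe, and $(J(\Kh)-J_\star)/J_\star\le6\chi Ha\els/\sigma=O(T^{-1/2})$.
\item[(b)] If $p(a\els)\le p_0$, then for an absolute constant $C_1$ this controller satisfies
\begin{equation}\label{eq:fast}
\frac{J(\Kh)-J_\star}{J_\star}\le\frac{C_1c_0\chi^2H^2\Lambda^2}{\mu\lambda}\cdot\frac{(n+d)\log(125r^2/\lambda)+\log(2/\delta)}{T}.
\end{equation}
\item[(c)] Suppose that all entries $w_{k,i}$ have the same law, and that $T\ge(96r^2/(q^2\lambda))^2\ell$. Use whichever of $(\Th_{\rm ls},\els)$ and $(\Th_{\rm rk},\erk)$ has the smaller radius. The resulting controller is safe and satisfies \eqref{eq:fast}, with no condition on $p$.
\end{enumerate}
\end{coro}
\begin{proof}
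Parts (a) and (b) combine Theorem~\ref{thm:est}, Theorem~\ref{thm:safe} and Corollary~\ref{cor:eps}. For (c), let $\eps=\min(\els,\erk)$. It suffices to show that $p(a\eps)\le p_0$. The number $h=h_i(p_0/2)$ does not depend on $i$, and $a\eps\le h/2$. If $h=0$, then $p(a\eps)=p(0)=0$. Otherwise $[1-a\eps,1]$ and $[-1,-1+a\eps]$ are shorter than $h$, so each has probability less than $p_0/2$.
\end{proof}

In part (c), the algorithm, the bound and the required sample size depend on the law only through $\sigma$. The law may be smooth, discrete or singular, and its support need not reach $\pm1$.

Theorem~\ref{thm:main} accepts other estimators as well. Consider i.i.d.\ disturbances whose coordinates fall within $h$ of each endpoint with probability $\Omega(h)$. Li et al.~\cite[Corollary 3.2]{li24} show that, for bounded regressors with a one-step small-ball property, the set of models consistent with the data has diameter $\widetilde O(1/T)$ with high probability. Our regressors have this property, by boundedness and \eqref{eq:cov} below. For the uniform law $p(h)=h$, so Corollary~\ref{cor:eps} then gives suboptimality $\widetilde O(1/T^2)$.

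\section{Lower Bounds on an Example}
One family of systems shows the limits of these results. Let $x=(x^{(1)},x^{(2)})\in\R^d\times\R^d$, with $x_0=0$, $Q=I$, $R=I$, and
\[
x^{(1)}_{k+1}=w^{(1)}_k,\qquad x^{(2)}_{k+1}=Mx^{(1)}_k+u_k+w^{(2)}_k ,
\]
where $M$ is unknown. The constraints are $\|x^{(1)}\|_\infty\le2$, $\|x^{(2)}\|_\infty\le5/4$ and $\|u\|_\infty\le2$. All entries of the disturbance are independent. Those of $w^{(2)}$ have density $f(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$, and $\sigma^2$ is its variance. In the \emph{smooth case}, the entries of $w^{(1)}$ have the same density. In the \emph{mixed case}, they equal $1$ and $-1$ with probability $\sigma^2/2$ each, and $0$ otherwise.

A learner chooses $u_0,\dots,u_T$ by any causal randomized rule, safe or not, observes the states, and returns a causal controller. Put $\eps=1/(20\sqrt T)$. For the matrices below, Assumption~\ref{as} holds with $\mu=1/5$ and absolute constants $H,\Lambda$. Safe exploration is possible with $u=-M_0x^{(1)}+\eta$ and $\sigma_\eta=1/10$, where $M_0=1$ in part (i) and $M_0=0$ in part (ii).

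\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $d=1$. Suppose either that the disturbance is smooth and the learner returns linear, possibly time-varying, controllers, or that the disturbance is mixed and the controllers are arbitrary. If the output is safe with probability at least $3/4$ when $M=1+\eps$, then for $M=1$, with probability at least $1/2$,
\[
J(\Kh)^2\ge J_\star^2+\frac1{20\sqrt T},\qquad J_\star^2=\frac{21}8 .
\]
\item[(ii)] In the smooth case, let $T\ge d^2$. For every learner there is $M\in\{\pm\eps\}^{d\times d}$ such that, on a fresh trajectory under the returned controller,
\[
\frac1{T\sigma^2}\sum_{k=1}^T\E\big[\|x_{k+1}\|_2^2+\|u_k\|_2^2\big]\ge J_\star^2\Big(1+\frac d{4800\,T}\Big).
\]
The expectation includes the training data.
\end{enumerate}
\end{theorem}

Part (i) shows that Corollary~\ref{cor:end}(c) needs a nonlinear controller. It also shows that the hypothesis of a common law cannot simply be dropped, and that the exponent in Corollary~\ref{cor:end}(a) is optimal. Part (ii) has the order of \eqref{eq:fast} in both $T$ and the dimension, up to logarithms. It concerns the first $T$ steps of operation, because an unrestricted controller could go on learning indefinitely.

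\begin{proof}
We use the two-point method and Assouad's method~\cite{tsybakov}. Subtracting the known inputs reduces the data to $w^{(1)}$ and the vectors $Mx_k^{(1)}+w_k^{(2)}$. Changing one entry of $M$ by $t$ shifts one coordinate of each such vector with $k\ge1$ by at most $|t|$. Since $\int((\sqrt f)')^2=\pi^2$, each shift has squared Hellinger distance at most $\pi^2t^2$. Condition on $w^{(1)}$ and use subadditivity over products. For $N$ such vectors, the total variation distance is then at most
\begin{equation}\label{eq:tv}
\pi|t|\sqrt N .
\end{equation}
Also, completing the square gives, for any causal controller and $k\ge1$,
\begin{equation}\label{eq:stage}
\E\big[\|x_{k+1}\|_2^2+\|u_k\|_2^2\big]=\sigma^2\big(2d+\tfrac12\|M\|_F^2\big)+2\,\E\big\|u_k+\tfrac12Mx_k^{(1)}\big\|_2^2 .
\end{equation}

(i) By \eqref{eq:tv}, the two laws of the output are within $\pi/20<1/4$ in total variation. So when $M=1$, with probability at least $1/2$ the output is safe for $1+\eps$. Fix such a controller. On every trajectory that is admissible for $1+\eps$, it satisfies
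\begin{equation}\label{eq:forced}
\big|(1+\eps)x_k^{(1)}+u_k\big|\le\tfrac14 .
\end{equation}
We claim that $\E(u_k+\frac12x_k^{(1)})^2\ge\sigma^2(\frac14+\eps)^2$ for $k\ge1$ when $M=1$.

For a linear controller, let $\beta_k$ be the coefficient of $x_k^{(1)}$ in $u_k$. Applying \eqref{eq:forced} to a unit impulse in $w^{(1)}_{k-1}$ gives $|\beta_k+\frac12|\ge\frac14+\eps$. The rest of $u_k$ is independent of $x_k^{(1)}$, and the claim follows.

In the mixed case, a trajectory under $M=1$ is also a trajectory under $1+\eps$, with second disturbance $w_k^{(2)}-\eps x_k^{(1)}\in[-1,1]$. So \eqref{eq:forced} holds almost surely. It forces $|u_k+\frac12x_k^{(1)}|\ge\frac14+\eps$ whenever $|x_k^{(1)}|=1$, an event of probability $\sigma^2$. The claim follows again.

By \eqref{eq:stage}, $J^2\ge\frac52+2(\frac14+\eps)^2\ge\frac{21}8+\eps$. The linear argument with $\eps=0$ gives $J_\star^2\ge21/8$, and the safe controller $u=-\frac34x^{(1)}$ attains this value.

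(ii) Let $M=\eps S$, where $S$ has independent uniform signs. The controller $u=-\frac12Mx^{(1)}$ is safe, so $J_\star^2=2d+\frac12d^2\eps^2\le3d$ by \eqref{eq:stage}. Let $\mathcal I_k$ be everything known at step $k\le T$ of the fresh trajectory except $x_k^{(1)}$. That vector is independent of $(S,\mathcal I_k)$. Hence the last term of \eqref{eq:stage} is at least
\[
\tfrac12\sigma^2\eps^2\sum_{i,j}\E\,\mathrm{Var}(S_{ij}\mid\mathcal I_k)\ \ge\ \tfrac12\sigma^2\eps^2\sum_{i,j}\Big(1-\E\big|\E[S_{ij}\mid\mathcal I_k]\big|\Big).
\]
The subtracted quantity is the total variation distance between the laws of $\mathcal I_k$ given $S_{ij}=1$ and given $S_{ij}=-1$. By \eqref{eq:tv} and convexity, it is at most $2\pi\eps\sqrt{2T}<1/2$. So the last term of \eqref{eq:stage} is at least $\sigma^2d^2/(1600T)$. Average over $k$, and choose a value of $S$ that attains at least the mean.
\end{proof}

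\section{Discussion}
We have shown that worst-case safety is compatible with the rate of unconstrained LQR. Against the optimal safe linear controller, the cost of model error is quadratic when extreme disturbances are rare. The cost of learning is of order $1/T$ for every bounded zero-mean law with i.i.d.\ entries.

Several questions remain. Our baseline is linear, as in \cite{dean}, and we make no claim against the best nonlinear controller. The synthesis takes $H$, $\Lambda$ and $\mu$ as inputs, and condition \eqref{eq:small} can be more restrictive than the conditions in \cite{dean}, so their method may be preferable for coarse models. The sample size required in Corollary~\ref{cor:end}(c) is a polynomial of high degree, which we have not optimized. Finally, it would be interesting to determine exactly which laws with unequal marginals admit the fast rate.

\appendix
\section{Deferred Suboptimality Proofs}\label{app:sub}

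\subsection{Proof of Lemma~\ref{lem:feas}}
\emph{The response $\tf X$.} We have $[zI-\widehat A\ \ {-\widehat B}]\tf X=(I+\Delta\tf\Phi)-\Delta\tf\Phi=I$, so $\tf X\in\cS(\Th)$. Also $\|\tf X\|_{\hinf}\le(1+2\zeta_2)H$ and $\|\tf X\|_{\lone}\le(1+2\zeta_\infty)\Lambda$. Together with \eqref{eq:gmult}, this gives
\begin{equation}\label{eq:X}
\tf X\in\tfrac54\cB,\qquad g(\tf X)\le1+\tfrac12\kappa+c_0(1+\kappa)\zeta_\infty\le1+\tfrac34\kappa .
\end{equation}

\emph{The size of $s_k$.} Let $E_{k,i}$ be the event $|w_{k,i}|>1-2\alpha$. By \eqref{eq:inv}, $s_{k,i}\ne0$ implies $|w_{k,i}|>(1-\alpha)(1+\kappa)-\kappa\ge1-2\alpha$. Hence
\begin{equation}\label{eq:s}
|s_{k,i}|\le2\alpha\,\mathbf 1_{E_{k,i}} .
\end{equation}
This proves $\E\|s_k\|_2^2\le4\alpha^2np$, and also $|\Gamma_k(0)_{ij}|\le2\alpha p/\sigma^2$.

\emph{Correlation with earlier disturbances.} Fix $1\le t\le k$. Replace $w_{k-t}$ by an independent copy, and mark the resulting signals with a prime. Absolute values and inequalities below are entrywise. Let $G(l)=|\Delta\Psi(l)|+|\Delta\Psi_b(l)|$, so that $\|\tf G\|_{\lone}\le4\zeta_\infty\le1/5$. Both $\phi(v)$ and $v-\phi(v)$ are $1$-Lipschitz. By \eqref{eq:loop},
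\[
|\widehat{\tf w}-\widehat{\tf w}'|\le|\tf w-\tf w'|+\tf G\,|\widehat{\tf w}-\widehat{\tf w}'| .
\]
Put $\xi=w_{k-t}-w'_{k-t}$ and $\tf P=\sum_{l\ge1}\tf G^l$. Iterating gives $|\wh_k-\wh_k'|\le P(t)|\xi|$, where $\|\tf P\|_{\lone}\le5\zeta_\infty\le\alpha$. The two trajectories share $w_k$, so \eqref{eq:s} yields
\[
|s_{k,i}-s'_{k,i}|\le\mathbf 1_{E_{k,i}}\sum_lP(t)_{il}|\xi_l| .
\]
By symmetry and $\E w_{k-t}=0$, we have $\E[s_{k,i}w_{k-t,j}]=\frac12\E[(s_{k,i}-s'_{k,i})\xi_j]$. The event $E_{k,i}$ is independent of $\xi$, and $\E|\xi_l\xi_j|\le2\sigma^2$. Thus $|\Gamma_k(t)_{ij}|\le p\sum_lP(t)_{il}$. Summing over $t$ and adding the term $t=0$,
\[
\sum_{t\ge0}|\Gamma_k(t)_{ij}|\le3\alpha p/\sigma^2\qquad\text{for all }i,j .
\]

\emph{Feasibility.} If $p\le p_0$, both the $\lone$ and the $\hinf$ norm of $\tf\Gamma_k$ are therefore at most $3n\alpha p/\sigma^2\le0.03\,\alpha\mu/c_0$. Since $\tf D\in4\cB$, we get $\tf D\tf\Gamma_k\in0.12\,\cB$. Since $g(\tf\Psi)+g(\tf\Psi_b)\le2$, inequality \eqref{eq:gmult} gives
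\[
g(-\tf D\tf\Gamma_k)\le g(\tf\Psi\tf\Gamma_k)+g(-\tf\Psi_b\tf\Gamma_k)\le0.06\,\alpha\mu=0.24\,\kappa .
\]
Finally, $[zI-\widehat A\ \ {-\widehat B}]\tf D=0$. Combining these facts with \eqref{eq:X} shows that $\tf X-\tf D\tf\Gamma_k\in\cC(1+\kappa)$.\qed

\subsection{Proof of Proposition~\ref{prop:fir}}
For $\tf\Phi\in\cS(\Th)\cap2\cB$, define the tapered response $\Phi^L(t)=(1-\frac{t-1}L)_+\Phi(t)$. Tapering does not increase $\|\cdot\|_W$ or the $\lone$ norm. It does not increase the $\hinf$ norm, since $z\tf\Phi^L$ is a Fej\'er mean of $z\tf\Phi$. It does not increase $g$ either, since each term in the supremum is at most a convex combination of the untapered term and $\|F\tf\Phi\|_{\lone}$.

By \eqref{eq:sls}, $[zI-\widehat A\ \ {-\widehat B}]\tf\Phi^L=I-\tf V$, where $\tf V=\frac1L\sum_{t=1}^L\Phi_x(t+1)z^{-t}$ and $\|\tf V\|_{\lone}\le2\Lambda/L$. So $\mathcal T\tf\Phi=\tf\Phi^L+\tf\Phi^0\tf V$ lies in $\cS(\Th)$ and has length at most $L+n$. The map $\mathcal T$ increases each of the four functionals above by at most $C/L$.

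Let $\beta=3C/(\mu L)\le\tau^2/(6\chi H)$, so that $C/L=\beta\mu/3$. Take $\tf\Phi'$ from \eqref{eq:slater}. Its slack shows that
\[
\tf\Psi_b=\mathcal T\tf\Phi'\in\cC(1-\mu/2),\qquad \tf\Psi=\mathcal T\big((1-\beta)\tf\Psi_o+\beta\tf\Phi'\big)\in\cC(1+\kappa).
\]
Since $\|\tf\Phi'\|_W\le\frac87\chi H\sqrt n$ and $\|\tf\Psi_o\|_W\ge\sqrt n$, we have $\|\tf\Psi\|_W\le(1+2\chi H\beta)\|\tf\Psi_o\|_W$. This factor is at most $1+\tau^2/3\le\sqrt{1+\tau^2}$.\qed

\section{Learning Results}\label{app:learn}
We use three known inequalities.
\begin{enumerate}
\item[(P)] \cite[Theorem 3.5]{pinelis}. A sum of $N$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at most $b\sqrt{2N\ell}$ with probability at least $1-2e^{-\ell}$.
\item[(D)] \cite{massart}. For $T$ i.i.d.\ real variables, with probability at least $1-2e^{-\ell}$, the empirical and true masses of every half-line differ by at most $\rho=\sqrt{\ell/(2T)}$. For intervals they then differ by at most $2\rho$.
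\item[(S)] \cite[Theorem 1]{aps}. Let $y_k$ be predictable and let $\xi_k$ be conditionally $1$-sub-Gaussian. Let $V=\sum_ky_ky_k^\top$ and fix $V_0\succ0$. With probability at least $1-\delta'$,
\[
\Big\|(V+V_0)^{-1/2}\sum_ky_k\xi_k\Big\|_2^2\le\log\frac{\det(V+V_0)}{\det V_0}+2\log\frac1{\delta'} .
\]
\end{enumerate}

Let $\mathcal G_k$ be generated by $w_0,\dots,w_{k-2}$ and $\eta_0,\dots,\eta_{k-1}$. For $k\ge1$, the vector $y_k$ is a $\mathcal G_k$-measurable vector plus $(w_{k-1},\,K_0(0)w_{k-1}+\eta_k)$. The linear map taking $(w_{k-1},\eta_k)$ to the latter has an inverse of norm at most $1+\|K_0(0)\|_2$. Therefore
\begin{equation}\label{eq:cov}
\mathrm{Cov}(y_k\mid\mathcal G_k)\succeq\lambda I,
\end{equation}
and in particular $\lambda\le r^2$. We first show that this excitation persists on the times at which one coordinate of the disturbance lies in a given set.

\begin{lemma}\label{lem:pe}
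Fix $i$ and a set $I$ with $\Pr(w_{k,i}\in I)=q'$ for all $k$. Let $S=\{1\le k\le T:w_{k,i}\in I\}$. If $T\ge(32r^2/(q'\lambda))^2\ell$, then with probability at least $1-2e^{-\ell}$,
\[
\sum_{k\in S}(v^\top y_k-c)^2\ge q'\lambda T/4\qquad\text{for all }\|v\|_2=1,\ |c|\le r .
\]
\end{lemma}
\begin{proof}
Let $\bar y_k=(y_k,r)$ and $Z_k=\mathbf 1_{k\in S}\,\bar y_k\bar y_k^\top$. This matrix is $\mathcal G_{k+2}$-measurable. So along the even $k$, the matrices $Z_k-\E[Z_k\mid\mathcal G_k]$ are martingale differences of Frobenius norm at most $4r^2$. By (P), their sum has norm at most $4r^2\sqrt{T\ell}$. Put $\bar v=(v,-c/r)$, so that $\|\bar v\|_2^2\le2$. Since $w_k$ is independent of $(\mathcal G_k,y_k)$, \eqref{eq:cov} gives $\bar v^\top\E[Z_k\mid\mathcal G_k]\bar v\ge q'\lambda$. The even terms alone thus contribute at least $q'\lambda T/2-8r^2\sqrt{T\ell}\ge q'\lambda T/4$.
\end{proof}

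\begin{lemma}\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:est}(ii), fix $i$ and let $\theta_i^\top$ be row $i$ of $\Theta_\star$. With probability at least $1-6e^{-\ell}$, the event in (D) holds for $(w_{k,i})_{k=1}^T$, and $\|\widehat\theta_i-\theta_i\|_2\le32r\,h_i(q)/\lambda$.
\end{lemma}
\begin{proof}
Write $\xi_k=w_{k,i}$. Fix a closed interval $I$ of length $h=h_i(q)$ and mass $q'\ge q$, and define $S$ as in Lemma~\ref{lem:pe}. We work on the events of that lemma and of (D). Since $2\rho\le q/2$, we have $q'T/2\le|S|\le2q'T$.

Let $v=\widehat\theta_i-\theta_i$, which we may assume is nonzero, and let $b_{kl}=v^\top(y_k-y_l)$. Set $\psi(t,t')=0$ if $t,t'\in I$, and $\psi(t,t')=\sgn(t-t')$ otherwise. The difference $|\xi_k-\xi_l-b_{kl}|-|\xi_k-\xi_l|$ is at least $|b_{kl}|-2h$ when $k,l\in S$. For the other pairs it is at least $-\psi(\xi_k,\xi_l)b_{kl}$, by convexity. The sum of these differences is nonpositive by optimality of $\widehat\theta_i$. Hence
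\begin{equation}\label{eq:basic}
\sum_{k,l\in S}|b_{kl}|\le2h|S|^2+\sum_{k,l}\psi(\xi_k,\xi_l)b_{kl}.
\end{equation}

For the left side, let $y_S$ be the mean of $y_k$ over $S$. Since $|b_{kl}|\le2r\|v\|_2$, Lemma~\ref{lem:pe} gives
\[
\sum_{k,l\in S}|b_{kl}|\ge\frac{\sum_{k,l\in S}b_{kl}^2}{2r\|v\|_2}=\frac{|S|\sum_{k\in S}(v^\top(y_k-y_S))^2}{r\|v\|_2}\ge\frac{|S|\,q'\lambda T\|v\|_2}{4r}.
\]

For the right side, let $\bar\psi(t)=\E\psi(t,\xi_1)$. Then $|\bar\psi|\le1$, and $\E\bar\psi(\xi_1)=0$ by antisymmetry. By (P), $\|\sum_k\bar\psi(\xi_k)y_k\|_2\le r\sqrt{2T\ell}$ outside a further event of probability $2e^{-\ell}$. For each $t$, the function $\psi(t,\cdot)$ is a difference of indicators of two half-lines. So $|\frac1T\sum_l\psi(t,\xi_l)-\bar\psi(t)|\le2\rho$ for all $t$ simultaneously. Using antisymmetry again,
\[
\sum_{k,l}\psi(\xi_k,\xi_l)b_{kl}=2\sum_kv^\top y_k\sum_l\psi(\xi_k,\xi_l)\le4rT\sqrt{2T\ell}\,\|v\|_2\le\frac{q^2\lambda T^2\|v\|_2}{16r}\le\frac{|S|\,q'\lambda T\|v\|_2}{8r}.
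\]
Substituting both estimates in \eqref{eq:basic} gives $q'\lambda T\|v\|_2/(8r)\le2h|S|\le4hq'T$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) Lemma~\ref{lem:pe} with $I=\R$ gives $V\succeq V_0:=(\lambda T/4)I_{n+d}$. For a unit vector $v$, the variable $v^\top w_k$ is $1$-sub-Gaussian by Hoeffding's lemma. Apply (S) to each $v$ in a $1/2$-net of the unit sphere of size at most $5^n$, with $\delta'=5^{-n}\delta/2$. Since $V^{-2}\preceq\frac8{\lambda T}(V+V_0)^{-1}$,
\begin{align*}
\|\Th_{\rm ls}-\Theta_\star\|_2^2&\le4\max_v\Big\|V^{-1}\sum_ky_kw_k^\top v\Big\|_2^2\\
&\le\frac{32}{\lambda T}\Big[(n+d)\log\Big(1+\frac{4r^2}\lambda\Big)+2n\log5+2\log\frac2\delta\Big]\le\els^2 .
\end{align*}

(ii) Cutting an interval into $m$ equal closed pieces shows that $h_i(q)\le h_i(p_0/6)/m$. By Lemma~\ref{lem:rank}, the error $e_i=\|\widehat\theta_i-\theta_i\|_2$ therefore satisfies
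\[
e_i\le\vartheta\,h_i(p_0/6),\qquad 2re_i\le\tfrac12h_i(p_0/6).
\]
Each residual is within $re_i$ of $w_{k,i}$, and $2\rho\le p_0/6$. By (D),
\[
h_i(p_0/6)-2re_i\le\widehat h_i\le h_i(p_0/2)+2re_i .
\]
Thus $\frac12h_i(p_0/6)\le\widehat h_i\le\frac32h_i(p_0/2)$. The first inequality gives $\|\Th_{\rm rk}-\Theta_\star\|_2\le\sqrt n\max_ie_i\le\erk$. The second gives $\erk\le3\vartheta\sqrt n\max_ih_i(p_0/2)\le\max_ih_i(p_0/2)/(2a)$.

The total failure probability is at most $\delta/2+(6n+2)e^{-\ell}\le\delta$.
\end{proof}

\end{document}
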